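# Over-Relaxation in Place of Refactorization: The Cost of a Mistuned Penalty in Convex ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing the penalty in the Alternating Direction Method of Multipliers (ADMM) usually requires a new matrix factorization. We determine how much of the benefit of rescaling the penalty can be obtained without one, for convex problems that have a saddle point and solvable subproblems. Suppose the factorized penalty differs from a target penalty by a scalar factor $\theta\ge1$. A damped, restarted scheme that over-relaxes each block against its own previous value attains the residual rate $O(1/N+\theta/N^2)$ in the metric of the target. Halpern acceleration guarantees $O(\theta/N)$. One factorization therefore serves every penalty within a factor $N$. For problems with a local error bound and a unique primal–dual solution, a tuning-free version asymptotically needs $O(\kappa^\star+\sqrt{\kappa_0})$ iterations per halving of the residual, where $\kappa^\star$ and $\kappa_0$ are the error-bound moduli of the best and of the factorized penalty. Both rates are optimal up to constants among dimension-free guarantees for deterministic methods that access the objective only through the factorized subproblems.

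## I. Introduction

ADMM [2] solves convex problems of the form

$$
\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c, \tag{1}
$$

where $c\in\mathbb R^p$. With a diagonal penalty matrix $R\succ0$ and diagonal relaxation matrices $\Gamma_k$, its iteration is

$$
\begin{aligned}
x_{k+1}&\in\arg\min_x f(x)+\tfrac12\|Ax+Bz_k-c+R^{-1}\lambda_k\|_R^2,\\
\tilde x_{k+1}&=\Gamma_kAx_{k+1}+(I-\Gamma_k)(c-Bz_k),\\
z_{k+1}&\in\arg\min_z g(z)+\tfrac12\|\tilde x_{k+1}+Bz-c+R^{-1}\lambda_k\|_R^2,\\
\lambda_{k+1}&=\lambda_k+R(\tilde x_{k+1}+Bz_{k+1}-c).
\end{aligned}\tag{2}
$$

In quadratic programming solvers such as OSQP [3], the first step is a linear solve with a stored factorization. Replacing $R$ by $\rho R$ can greatly reduce the iteration count, but it invalidates that factorization. Solvers for Model Predictive Control therefore limit penalty updates or precompute matrices for several penalties [4].

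Lin, Goulart and Furieri [1] avoid this cost by learning $\Gamma_k$, which does not enter the factorization. Their experiments also show how much is left to gain. On their Control benchmark, learned relaxation lowers the mean iteration count from 1331 to about 1093 at fixed penalty, whereas penalty adaptation lowers it to 127. This raises the question we study: how much of the benefit of penalty tuning can any method obtain from a single factorization?

Existing guarantees suggest that a mismatch by a factor $\theta$ multiplies the iteration count by $\theta$. For relaxed ADMM on smooth, strongly convex problems, this is the true worst case [5]. Halpern acceleration gives an $O(1/N)$ residual [6], [7], and this rate is optimal in the metric of the penalty in use [8]; see [9] for a recent ADMM-specific result. Converted to the metric of a better penalty, however, the guarantee becomes $O(\theta/N)$. The closest earlier work we know is that of Zhang and White [10]. They show that GMRES acceleration makes ADMM insensitive to the penalty on linear saddle-point systems, an approach that does not cover inequality constraints or other nonsmooth terms.

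**Contributions.** We show that the cost of a scalar mismatch is additive and of lower order.

1. We replace $\theta/N$ by $1/N+\theta/N^2$, without smoothness or strong convexity (Theorem 1).
2. Under an error bound, a tuning-free method competes with the best penalty without ever changing the factorized one. If the solution is unique, its asymptotic cost per halving is $O(\kappa^\star+\sqrt{\kappa_0})$. Restarting the Halpern bound gives $O(\kappa_0)$ (Theorem 2).
3. We prove matching lower bounds for deterministic black-box methods in high dimension (Theorem 3).

Our method solves the same two subproblems as (2), but relaxes differently. Each block is extrapolated from its own previous value, by a factor as large as $\theta$. This extrapolation underlies accelerated and contracting proximal methods [11], [12], and Li and Lin [13] use it in ADMM with a growing penalty. The inequality behind it is of Zames–Falb type [14]. We use it to imitate one penalty with another. The cascade of regularized problems that removes logarithmic factors adapts [15], [16], and the restart search is in the spirit of [17]. The lower bounds use the rotation argument of [18] and the odd–even splitting of [19].

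## II. Main Results

Let $R$ be the factorized penalty. Multiplying the constraint in (1) by $R^{1/2}$, we take $R=I$. "Penalty $\rho$" then means $\rho R$ in the original units, and its mismatch is $\theta(\rho):=\max\{\rho,1/\rho\}$. The available operations are the *unit solves*

$$
x\in\arg\min_x f(x)+\tfrac12\|Ax+w\|^2,\qquad z\in\arg\min_z g(z)+\tfrac12\|Bz-c+y\|^2. \tag{3}
$$

An *iteration* consists of one solve of each kind and $O(p)$ arithmetic operations.

**Assumption 1.** The functions $f$ and $g$ are closed, proper and convex.

**Assumption 2.** The Lagrangian of (1) has a saddle point.

**Assumption 3.** The minima in (3) are attained for all $w,y\in\mathbb R^p$.

Every convex quadratic program with a solution satisfies these assumptions. Define

$$
\mathcal F:=\{(Ax,\mu):-A^\top\mu\in\partial f(x)\},\qquad
\mathcal G:=\{(c-Bz,\lambda):-B^\top\lambda\in\partial g(z)\}.
$$

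The solves (3) return the point $(u,\mu)\in\mathcal F$ with $\mu-u=w$ and the point $(\sigma,\lambda)\in\mathcal G$ with $\lambda+\sigma=y$. The set $\mathcal S:=\mathcal F\cap\mathcal G$ consists of the pairs $(Ax^\star,\lambda^\star)$ given by saddle points.

We write elements of $\mathbb R^{4p}$ as $\omega=(\omega^f,\omega^g)$, with $\omega^f=(u,\mu)$ and $\omega^g=(\sigma,\lambda)$. A *certificate* is an element of $\mathcal C:=\mathcal F\times\mathcal G$. Its residuals are $r:=u-\sigma=Ax+Bz-c$ and $s:=\mu-\lambda$. The usual dual residual is $A^\top s$, up to sign.

The metric of penalty $\rho$ is the Euclidean norm of the primal and scaled dual variables:

$$
|(\sigma,\lambda)|_\rho^2:=\|\sigma\|^2+\|\lambda/\rho\|^2 .
$$

Let $\operatorname{res}_\rho(\omega):=|(r,s)|_\rho$, and let $d_\rho$ be the distance to $\mathcal S$ in this norm. For $\rho\le\rho'$,

$$
|a|_{\rho'}\le|a|_\rho\le(\rho'/\rho)|a|_{\rho'}. \tag{4}
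$$

**Theorem 1.** *Let Assumptions 1–3 hold. Given $\rho>0$, a power of two $N\ge1$ and $a_0\in\mathbb R^{2p}$, the routine $\mathrm{Solve}(\rho,N,a_0)$ of Section II-D performs at most $56N$ iterations, all at unit penalty. It returns a certificate $\omega$ with*

$$
\operatorname{res}_\rho(\omega)\le\max\Big\{\frac1N,\frac{\theta(\rho)}{N^2}\Big\}\,d_\rho(a_0).
$$

For linear rates, consider the error bound

$$
d_\rho(\omega^g)\le\kappa\operatorname{res}_\rho(\omega). \tag{5}
$$

Let $\kappa(\rho)\in[1,\infty]$ be the infimum of all $\kappa\ge1$ such that (5) holds for every certificate with sufficiently small residual. It is finite for quadratic programs, because polyhedral multifunctions are locally upper Lipschitz [20]. Section III-A shows that, up to a constant, $\kappa(\rho)$ is a lower bound on the worst-case halving time of ADMM with penalty $\rho$. Put

$$
K(\rho,\kappa):=\kappa+\sqrt{\theta(\rho)\kappa},\qquad K^\star:=\inf_\rho K(\rho,\kappa(\rho)),
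$$

and write $\kappa^\star:=\inf_\rho\kappa(\rho)$ and $\kappa_0:=\kappa(1)$.

**Theorem 2.** *Let Assumptions 1–3 hold. The method of Section III-B uses only unit solves and takes no problem constants as input. For $\varepsilon\in(0,1)$, let $n(\varepsilon)$ be the number of iterations it needs to reduce $\operatorname{res}_1$ by the factor $\varepsilon$. Then $n(\varepsilon)<\infty$, and:*

1. *$\limsup_{\varepsilon\to0}n(\varepsilon)/\log_2(1/\varepsilon)\le896K^\star$.*
2. *If (5) holds for all certificates, for some $\rho>0$ and $\kappa\ge1$, then $n(\varepsilon)\le CK(\log(2/\varepsilon)+\log^3K)$, where $K=K(\rho,\kappa)$ and $C$ is an absolute constant.*
3. *If $\mathcal S$ is a single point, then $\kappa^\star+\sqrt{\kappa_0}\le K^\star\le13(\kappa^\star+\sqrt{\kappa_0})$.*

**Theorem 3.** *Fix $\rho>0$ and $n\ge1$. Consider a deterministic method that makes $n$ unit solves at inputs of its choice, has no other access to $f$ and $g$, and returns a certificate $\omega$. Among convex quadratic programs with $A=-B=I$, $c=0$, $p=8(n+2)$, $g$ the indicator of a possibly unbounded box, and $\mathcal S$ a single nonzero point:*

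1. *There is one for which*
$$
\operatorname{res}_\rho(\omega)\ge\frac1{384}\max\Big\{\frac1{n+2},\frac{\theta(\rho)}{(n+2)^2}\Big\}\,d_\rho(0).
$$
2. *For each $\kappa\ge6$, there is one that satisfies (5) for all certificates and for which*
$$
d_\rho(\omega^g)\ge2^{-1/2}e^{-48(n+2)/K(\rho,\kappa)}\,d_\rho(0).
$$

*If the method may choose any scalar penalty at each solve, both statements hold with $\theta(\rho)$ replaced by $1$.*

Sections II-A to II-C construct one stage of the method, and Section II-D combines the stages to prove Theorem 1. Theorems 2 and 3 are proved in Sections III and IV.

### A. Regularized solutions

The set $\mathcal G$ is cyclically monotone. By Assumption 3 and Minty's theorem it is maximal monotone, so it is the graph of a subdifferential [21, Thms. 12.12 and 12.25]. The same holds for $\mathcal F$ after changing the sign of $\mu$. Thus

$$
\mathcal F=\{(u,\mu):-\mu\in\partial\varphi(u)\},\qquad\mathcal G=\{(\sigma,\lambda):\lambda\in\partial\psi(\sigma)\} \tag{6}
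$$

for some closed proper convex $\varphi$ and $\psi$. Two operations preserve the form (6) and map unit solves to unit solves.

- *Translation* shifts $\mathcal F$ and $\mathcal G$ by arbitrary, possibly different, vectors.
- *Exchange* swaps the two entries of every pair. It replaces $(\varphi,\psi)$ by $(\varphi^*(-\cdot),\psi^*)$.

Since $|(\lambda,\sigma)|_{1/\rho}=\rho|(\sigma,\lambda)|_\rho$, exchange reduces Theorem 1 to the case $\rho=1/\theta\le1$.

For $\theta,T\ge1$, set $q:=(T-1)/(T+1)$ and

$$
\|\omega\|_{\theta,T}^2:=|\omega^f+\omega^g|_{1/\theta}^2+T^2|\omega^f-\omega^g|_{1/\theta}^2 .
$$

Let $\Delta(\omega)$ be the distance from $\omega$ to $\mathcal C$ in this norm. We use the coordinates

$$
Y^f=\theta\mu+u,\quad W^f=\theta\mu-u,\quad Y^g=\theta\lambda+\sigma,\quad W^g=\theta\lambda-\sigma,
$$

and the linear maps

$$
P\omega:=(Y^g-qY^f,\ W^f-qW^g),\qquad Q\omega:=(Y^f-qY^g,\ W^g-qW^f).
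$$

Expanding the squares gives

$$
\|\omega\|_{\theta,T}^2=\tfrac14(T+1)^2\big(\|P\omega\|^2+\|Q\omega\|^2\big), \tag{7}
$$

$$
\|P\omega\|^2-\|Q\omega\|^2=4\theta(1-q^2)\big(\langle\sigma,\lambda\rangle-\langle u,\mu\rangle\big). \tag{8}
$$

An element of $\ker P$ is determined by $(Y^f,W^g)$ and satisfies $Q\omega=(1-q^2)(Y^f,W^g)$. Hence

$$
\|\omega\|_{\theta,T}=\tfrac{2T}{T+1}\|(Y^f,W^g)\|\le2\|(Y^f,W^g)\|\qquad\text{on }\ker P. \tag{9}
$$

**Lemma 1.** *For every $\bar\omega\in\mathbb R^{4p}$ there is $\omega^\circ\in\mathcal C$ with $P(\omega^\circ-\bar\omega)=0$. It satisfies $\|\omega^\circ-\bar\omega\|_{\theta,T}\le\sqrt2\,\Delta(\bar\omega)$.*

*Proof.* Translate so that $\bar\omega=0$. By maximal monotonicity, the maps $Y^g\mapsto W^g$ on $\mathcal G$ and $W^f\mapsto Y^f$ on $\mathcal F$ are everywhere defined and nonexpansive. Since $q<1$, the equations $W^f=qW^g$ and $Y^g=qY^f$ have a unique solution by the contraction principle.

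For any $\omega\in\mathcal C$, monotonicity and (8) give $\|Q(\omega^\circ-\omega)\|\le\|P(\omega^\circ-\omega)\|=\|P\omega\|$. Therefore $\|Q\omega^\circ\|\le\|Q\omega\|+\|P\omega\|$, and (7) yields $\|\omega^\circ\|_{\theta,T}\le\sqrt2\|\omega\|_{\theta,T}$. ∎

The contraction in this proof is a damped Peaceman–Rachford iteration with penalty $1/\theta$. We next approximate its fixed point using unit solves.

### B. One-step estimate for block over-relaxation

A *stage* takes an anchor $\bar\omega$, a number $\theta\ge1$ and an integer $T\ge2\theta$. We describe it after translating $\bar\omega$ to $0$. Let $t_k:=\min\{(k+1)/2,\theta\}$, and define the over-relaxed variables

$$
\hat\sigma_k:=t_k\sigma_k+(1-t_k)\sigma_{k-1},\qquad\hat u_k:=t_ku_k+(1-t_k)u_{k-1}.
$$

Since $t_1=1$, the values $\sigma_0$ and $u_0$ play no role. Starting from $y_1=0$, compute for $k=1,\dots,7T$

$$
\begin{aligned}
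&(\sigma_k,\lambda_k)\in\mathcal G\ \text{ with }\ t_k\lambda_k+\hat\sigma_k=y_k, &\quad \tilde w_k&:=t_k\lambda_k-\hat\sigma_k, &\quad w_k&:=q\tilde w_k,\\
&(u_k,\mu_k)\in\mathcal F\ \text{ with }\ t_k\mu_k-\hat u_k=w_k, & \tilde y_k&:=t_k\mu_k+\hat u_k, & y_{k+1}&:=q\tilde y_k.
\end{aligned}\tag{10}
$$

The output is the point $\omega^+\in\ker P$ with $(Y^f,W^g)=(\tilde y_{7T},\tilde w_{7T})$.

The two inclusions in (10) are unit solves, because their side conditions read

$$
\lambda_k+\sigma_k=\frac{y_k+(t_k-1)\sigma_{k-1}}{t_k},\qquad\mu_k-u_k=\frac{w_k-(t_k-1)u_{k-1}}{t_k}.
$$

In the over-relaxed variables they have the form of solves with penalty $1/t_k$. The pair $(\hat\sigma_k,\lambda_k)$ need not lie in $\mathcal G$, but its failure to satisfy the monotonicity inequality telescopes.

Let $\omega^\circ=(u^\circ,\mu^\circ,\sigma^\circ,\lambda^\circ)$ be given by Lemma 1. Define the reference values

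$$
y_k^\circ=t_k\lambda^\circ+\sigma^\circ,\quad\tilde w_k^\circ=t_k\lambda^\circ-\sigma^\circ,\quad w_k^\circ=t_k\mu^\circ-u^\circ,\quad\tilde y_k^\circ=t_k\mu^\circ+u^\circ .
$$

Set $F_0=G_0=0$, and for $k\ge1$ define the nonnegative numbers

$$
F_k:=\varphi(u_k)-\varphi(u^\circ)+\langle\mu^\circ,u_k-u^\circ\rangle,\qquad G_k:=\psi(\sigma_k)-\psi(\sigma^\circ)-\langle\lambda^\circ,\sigma_k-\sigma^\circ\rangle .
$$

**Lemma 2.** *For every $k\ge1$,*

$$
\|\tilde w_k-\tilde w_k^\circ\|^2+4t_k^2G_k\le\|y_k-y_k^\circ\|^2+4t_k(t_k-1)G_{k-1}, \tag{11}
$$

$$
\|\tilde y_k-\tilde y_k^\circ\|^2+4t_k^2F_k\le\|w_k-w_k^\circ\|^2+4t_k(t_k-1)F_{k-1}. \tag{12}
$$

*Proof.* By (10),

$$
\|y_k-y_k^\circ\|^2-\|\tilde w_k-\tilde w_k^\circ\|^2=4t_k\langle\lambda_k-\lambda^\circ,\hat\sigma_k-\sigma^\circ\rangle .
$$

Write $\hat\sigma_k-\sigma^\circ=(\sigma_k-\sigma^\circ)+(t_k-1)(\sigma_k-\sigma_{k-1})$. The vector $\lambda_k-\lambda^\circ$ is a subgradient of $\psi-\langle\lambda^\circ,\cdot\rangle$ at $\sigma_k$. Hence the inner product is at least $G_k+(t_k-1)(G_k-G_{k-1})$, which proves (11). The same argument with $\varphi$ and $-\mu_k$ proves (12). ∎

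### C. Contraction over one stage

**Lemma 3.** *The output of a stage satisfies $\Delta(\omega^+)\le\Delta(\bar\omega)/16$ and $\|\omega^+-\bar\omega\|_{\theta,T}\le\frac32\Delta(\bar\omega)$.*

*Proof.* Take $\bar\omega=0$, let $D:=\|\omega^\circ\|_{\theta,T}$, and define $V_k\ge0$ by

$$
V_k^2:=\|y_k-y_k^\circ\|^2+4t_k(t_k-1)(F_{k-1}+G_{k-1}).
$$

The definition of the norm gives $|(\sigma^\circ,\lambda^\circ)|_{1/\theta}\le D/\sqrt2$. Hence $V_1=\|\lambda^\circ+\sigma^\circ\|\le D$ and $\|\lambda^\circ\|\le D/\theta$.

The vectors $q\lambda^\circ-\mu^\circ$ and $q\mu^\circ-\lambda^\circ$ equal $-[(\mu^\circ+\lambda^\circ)\pm T(\mu^\circ-\lambda^\circ)]/(T+1)$. Both therefore have norm at most $\sqrt2D/(\theta(T+1))$. Since $P\omega^\circ=0$,

$$
\begin{aligned}
q\tilde w_k^\circ-w_k^\circ&=(t_k-\theta)(q\lambda^\circ-\mu^\circ),\\
q\tilde y_k^\circ-y_{k+1}^\circ&=(t_k-\theta)(q\mu^\circ-\lambda^\circ)-(t_{k+1}-t_k)\lambda^\circ .
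\end{aligned}
$$

Denote the norms of these two vectors by $\delta_k$ and $\delta_k'$. From $T\ge2\theta$ and $t_{k+1}-t_k\le\frac12$ we obtain $\delta_k+\delta_k'\le(\sqrt2+\frac12)D/\theta\le2D/\theta$.

We have $\|w_k-w_k^\circ\|\le\|\tilde w_k-\tilde w_k^\circ\|+\delta_k$. Combining this with (11), (12) and the triangle inequality in $\mathbb R^2$ gives

$$
\|\tilde y_k-\tilde y_k^\circ\|^2+4t_k^2(F_k+G_k)\le(V_k+\delta_k)^2. \tag{13}
$$

Also $\|y_{k+1}-y_{k+1}^\circ\|\le q\|\tilde y_k-\tilde y_k^\circ\|+\delta_k'$ and $t_{k+1}(t_{k+1}-1)\le t_k^2$. Therefore $V_{k+1}\le V_k+2D/\theta$. At $k_0:=\lceil2\theta\rceil-1\le T$ this gives $V_{k_0}\le5D$.

For $k\ge k_0$ we have $t_k=\theta$ and $\delta_k=\delta_k'=0$. Then (13) yields

$$
V_{k+1}^2\le\max\{q^2,1-1/\theta\}\,V_k^2\le e^{-2/T}V_k^2 ,
$$

so $V_{7T}\le5e^{-6}D$. By (11) and (13), both $\tilde w_{7T}$ and $\tilde y_{7T}$ are within $V_{7T}$ of their reference values. Using (9) and Lemma 1,

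$$
\|\omega^+-\omega^\circ\|_{\theta,T}\le2\sqrt2\,V_{7T}\le20e^{-6}\Delta(\bar\omega)\le\Delta(\bar\omega)/16 .
$$

Both claims follow, since $\omega^\circ\in\mathcal C$ and $\sqrt2+\frac1{16}\le\frac32$. ∎

### D. Proof of Theorem 1

Let $\rho=1/\theta\le1$, and suppose first that $\theta\le N$. Write $4N=2^J$ and set $T_j:=2^{J-j}$ for $0\le j\le J$. Set $\theta_j:=\min\{\theta,T_j/2\}$ for $j<J$, and $\theta_J:=1$. The routine $\mathrm{Solve}(\rho,N,a_0)$ is:

1. Set $\omega_0:=(a_0,a_0)$.
2. For $j=0,\dots,J-1$, let $\omega_{j+1}$ be the output of the stage with anchor $\omega_j$ and parameters $(\theta_j,T_j)$.
3. Return the certificate $\omega_{J+1}$ that has the same values of $\lambda+\sigma$ and $\mu-u$ as $\omega_J$.

Step 3 takes one iteration and computes exactly the point of Lemma 1 for $\theta=T=1$. The total number of iterations is $7(8N-2)+1\le56N$.

Let $\|\cdot\|_j:=\|\cdot\|_{\theta_j,T_j}$, and let $\Delta_j$ be the distance from $\omega_j$ to $\mathcal C$ in this norm. The norm weights its four blocks by $1,\theta_j,T_j,\theta_jT_j$, so $\|\cdot\|_{j+1}\le\|\cdot\|_j\le4\|\cdot\|_{j+1}$. Lemma 3 then gives $\Delta_j\le16^{-j}\Delta_0$. Moreover $\Delta_0\le2d_\rho(a_0)$, because $(a,a)\in\mathcal C$ for every $a\in\mathcal S$. Since $\omega_0^f=\omega_0^g$, Lemmas 1 and 3 yield

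$$
4N\operatorname{res}_\rho(\omega_{J+1})\le\|\omega_{J+1}-\omega_0\|_0\le\sum_{j=0}^J4^j\cdot\tfrac32\Delta_j\le2\Delta_0\le4d_\rho(a_0).
$$

If $\theta>N$, run the routine with $\rho'=1/N$ in place of $\rho$. By (4),

$$
\operatorname{res}_\rho(\omega)\le\frac\theta N\operatorname{res}_{\rho'}(\omega)\le\frac{\theta}{N^2}d_{\rho'}(a_0)\le\frac\theta{N^2}d_\rho(a_0).\qquad∎
$$

**Remark 1.** Suppose the primal and dual parts of $a_0$ are within $D_{\rm p}$ and $D_{\rm d}$ of a solution, and we require $\|r\|\le\epsilon_{\rm p}$ and $\|s\|\le\epsilon_{\rm d}$. Apply Theorem 1 with $\rho$ equal to $\epsilon_{\rm d}/\epsilon_{\rm p}$ clipped to $[1/N,N]$. Then $\rho\le\epsilon_{\rm d}/\epsilon_{\rm p}+1/N$ and $1/\rho\le\epsilon_{\rm p}/\epsilon_{\rm d}+1/N$. Doubling $N$ until both tolerances are met therefore costs

$$
O\Big(1+\frac{D_{\rm p}}{\epsilon_{\rm p}}+\frac{D_{\rm d}}{\epsilon_{\rm d}}+\sqrt{\frac{D_{\rm p}}{\epsilon_{\rm d}}}+\sqrt{\frac{D_{\rm d}}{\epsilon_{\rm p}}}\Big)
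$$

iterations. Only the two square roots depend on the scale of the factorized penalty.

## III. Adapting the penalty without refactorization

In Theorem 1, changing $\rho$ costs nothing. We now choose it automatically, after explaining why $\kappa^\star$ is the appropriate benchmark.

### A. Comparison with tuned ADMM

The next lemma covers the scalar policies of [1], and also its vector policies once they are frozen.

**Lemma 4.** *Let $1\le\kappa<\kappa(\rho)$. Run (2) with $R=\rho I$ and $\Gamma_k=\alpha_k\Gamma$, where $0<\alpha_k\le2$ and $0\prec\Gamma\preceq I$ is a fixed diagonal matrix. There are certificates $\omega$ with arbitrarily small residual such that, starting from $\omega^g$, more than $\kappa/4$ iterations are needed to halve $d_\rho$.*

*Proof.* By definition of $\kappa(\rho)$, there are certificates with arbitrarily small residual and $d_\rho(\omega^g)>\kappa\operatorname{res}_\rho(\omega)$. Let $\sigma_k=c-Bz_k$, $v_k:=\sigma_k+\lambda_k/\rho$ and $e_k:=Ax_{k+1}-\sigma_k$. Then $v_{k+1}=v_k+\Gamma_ke_k$.

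Both $\omega^f$ and $(\sigma_0+e_0,\lambda_0+\rho e_0)$ lie in $\mathcal F$, so $\langle e_0-r,e_0-s/\rho\rangle\le0$. By Young's inequality, $\|e_0\|\le\operatorname{res}_\rho(\omega)$.

The map $v_k\mapsto-e_k$ is firmly nonexpansive [1, Sec. II-B]. Thus $\|e_{k+1}-e_k\|^2\le-\alpha_k\langle\Gamma e_k,e_{k+1}-e_k\rangle$, which implies $\|e_{k+1}\|_\Gamma\le\|e_k\|_\Gamma$. Hence $\|v_k-v_0\|\le2k\operatorname{res}_\rho(\omega)$. Monotonicity of $\mathcal G$ gives $|(\sigma_k,\lambda_k)-\omega^g|_\rho\le\|v_k-v_0\|$, so halving the distance requires $2k>\kappa/2$. ∎

### B. The search

The method stores an *incumbent* certificate, initialized by one iteration. A newly computed certificate replaces the incumbent whenever its $\operatorname{res}_1$ is at most half as large. The method stops if this residual is zero.

*Trial $(j,i)$* is defined for integers $j\ge0$ and $|i|\le2j$. It sets $\rho=2^i$, starts from the incumbent, and repeats

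$$
\omega\leftarrow\mathrm{Solve}(\rho,2^j,\omega^g)
$$

until a call fails to halve $\operatorname{res}_\rho$.

An *epoch of length $L$* runs the trials in order of increasing $j$, beginning with $j=0$. It ends as soon as the incumbent's residual has fallen by the factor $2^{-L}$. The method runs epochs of lengths $1,2,4,\dots$

**Lemma 5.** *Every epoch ends. Let $\eta$ be the incumbent's residual at the start of an epoch of length $L$. Suppose that (5) holds, with $\kappa\ge1$, for all certificates with $\operatorname{res}_1\le\theta(\rho)\eta$. Then, with $K=K(\rho,\kappa)$, the epoch takes at most*

$$
448K\big(L+16\log_2^2(16K)\big)
$$

*iterations.*

*Proof.* Suppose trial $(j,i)$ starts from an incumbent with residual $\eta'$. By (4), after $m$ successful calls the current certificate satisfies

$$
\operatorname{res}_1\le2^{|i|-m}\eta'. \tag{14}
$$

The incumbent's residual is then at most twice this bound. So the trial makes at most $\ell+2j+2$ calls, where $\ell$ is the decrease in $\log_2$ of the incumbent's residual before the trial's last call. Over one epoch, these numbers $\ell$ sum to less than $L$.

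If an epoch never ended, every trial would be finite and the incumbent would eventually be constant. By Theorem 1, trial $(j,0)$ would replace it for large $j$, a contradiction.

Now round $\rho$ toward $1$ to an integer power $2^i$. By (4), the error bound holds at $2^i$ with constant $2\kappa$. Let $2^J$ be the least power of two that is at least $4K$. Then $2^{|i|}\le\theta(\rho)\le K^2$, so $(J,i)$ is a trial, and

$$
2\kappa\max\{2^{-J},\theta(\rho)4^{-J}\}\le\tfrac12 .
$$

By Theorem 1 and induction using (14), this trial stays where the error bound holds and never fails. The epoch therefore uses only trials with $j\le J$, and its cost is at most

$$
56\Big(2^JL+\sum_{j=0}^J2^j(4j+1)(2j+2)\Big)\le56\cdot2^J\big(L+16(J+1)^2\big).
$$

The claim follows from $2^J<8K$. ∎

### C. Proof of Theorem 2

Let $\Lambda=\log_2(1/\varepsilon)$. The target is reached within $\log_2(2\Lambda+2)$ epochs, whose lengths sum to at most $2\Lambda+1$. Lemma 5 gives $n(\varepsilon)<\infty$.

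For any $\rho$ and any $\kappa>\kappa(\rho)$, the hypothesis of Lemma 5 holds in all but finitely many epochs. This proves claim 1. Under a global error bound it holds in every epoch. Claim 2 then follows from $\log(2\Lambda+2)\log^2(16K)=O(1+\Lambda+\log^3K)$.

For claim 3, (4) gives $\kappa_0\le\theta(\rho)\kappa(\rho)$ for every $\rho$. This proves the lower bound, and we may assume $\kappa_0<\infty$. Take any $\rho_1$ with $\kappa_1:=\kappa(\rho_1)\le\kappa_0$. By exchange and translation, assume $\rho_1\le1$ and $\mathcal S=\{0\}$. Set $\rho:=\kappa_1/\kappa_0\in[\rho_1,1]$. We show that $\kappa(\rho)\le13\kappa_1$.

First, every sufficiently small pair $(r,s)$ is the residual of some certificate. Consider the operator $\mathcal M:\omega^f+\omega^g\mapsto-(s,r)$, defined by the certificates $\omega$. It is monotone by (6). It is maximal because $I+\mathcal M$ takes the value $(y-w,y+w)$ on the output of (3), and is therefore onto. In finite dimension, a maximal monotone operator has a nonempty bounded value only at interior points of its domain [21, Cor. 12.38]. Applying this to $\mathcal M^{-1}(0)=\{0\}$ shows that $0$ is interior to the range of $\mathcal M$.

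Now let $\omega$ be a certificate with $\delta:=\operatorname{res}_\rho(\omega)$ small, so that $\|r\|\le\delta$ and $\|s\|\le\rho\delta$. Choose a certificate $\omega'$ with $r'=0$, $\|s'\|=2\rho\delta$ and $\langle s',\sigma\rangle=-2\rho\delta\|\sigma\|$. The error bounds at $\rho_1$ and at $1$ give, up to factors tending to $1$ as $\delta\to0$,

$$
\|\lambda\|\le\kappa_1\rho\delta,\qquad\|\lambda'\|\le2\kappa_1\rho\delta,\qquad\|\sigma'\|\le2\kappa_0\rho\delta=2\kappa_1\delta .
$$

By (6), $\langle u-u',\mu-\mu'\rangle\le0\le\langle\sigma-\sigma',\lambda-\lambda'\rangle$. This rearranges to $\langle\sigma-\sigma',s-s'\rangle\le-\langle r,\mu-\mu'\rangle$. Using $\mu=\lambda+s$ and $\mu'=\lambda'+s'$, we obtain

$$
\rho\delta\|\sigma\|-3\rho\delta\|\sigma'\|\le3(\kappa_1+1)\rho\delta^2 .
$$

Hence $\|\sigma\|\le12\kappa_1\delta$ and $|\omega^g|_\rho\le13\kappa_1\delta$, up to the same factors. Thus $\kappa(\rho)\le13\kappa_1$, and $K^\star\le13\kappa_1+\sqrt{13\kappa_0}$. Taking the infimum over $\rho_1$ completes the proof. ∎

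## IV. Lower bounds

### A. Hard instances

Let $m=2(n+2)$ and $p=4m$. Fix $h\in(0,\frac12]$ and put $\beta=1-h$. Let $U\subset\mathbb R^p$ be the span of the first $2m$ coordinate vectors. Given orthonormal bases $(a_j)$ of $U$ and $(b_j)$ of $U^\perp$, define the orthonormal basis

$$
e_{2j-1}=\frac{a_j-\beta b_j}{\sqrt{1+\beta^2}},\qquad e_{2j}=\frac{\beta a_j+b_j}{\sqrt{1+\beta^2}} .
$$

In this basis, let $(Mx)_1=x_1$ and $(Mx)_i=x_i-\beta x_{i-1}$ for $i\ge2$. The singular values of $M$ lie in $[h,2)$. The equation $Mx=e_1$ has the solution $x^\star=(1,\beta,\dots,\beta^{p-1})$.

*Instance I.* Let $f$ and $g$ be the indicators of the solution sets of the odd and the even equations of $Mx=e_1$, respectively. The second set is the box $U$.

For a certificate, the even entries of $M(\sigma-x^\star)$ vanish and the odd entries are those of $-Mr$. Also $\mu=M^\top\xi$ and $\lambda=M^\top\zeta$, where $\xi$ and $\zeta$ have disjoint supports, so $\|\lambda\|\le2\|\xi-\zeta\|$. Therefore

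$$
\|\sigma-x^\star\|\le\frac2h\|r\|,\qquad\|\lambda\|\le\frac2h\|s\|. \tag{15}
$$

Thus (5) holds globally with constant $2/h$, for every $\rho$.

*Instance II.* Let $\rho=1/\theta\le1$ and $H=M^\top M/4$. Take $g=0$ and

$$
f(x)=\tfrac12(x-x^\star)^\top H(I-H)^{-1}(x-x^\star).
$$

Every certificate has $\lambda=0$ and $s=-\nabla f(u)$, so

$$
\|u-x^\star\|\le\frac4{h^2}\|s\|. \tag{16}
$$

Thus (5) holds globally with constant $1+4/(\theta h^2)$.

In both instances $\mathcal S=\{(x^\star,0)\}$ and $d_\rho(0)=\|x^\star\|$. For $\rho>1$ we use the exchange of Instance II, in which $f$ is again quadratic and $g$ is the indicator of $\{0\}$. The estimates below carry over with the two entries of each pair swapped.

### B. Proof of Theorem 3

Let $E_j$ be the span of $a_1,b_1,\dots,a_j,b_j$. In Instance I, the solves are projections at every scalar penalty, and they act separately on consecutive pairs of coordinates. In Instance II, the unit solves return $u=-(I-H)w+e_1/4$ and $\sigma=y$. In all cases, an input in $E_j$ gives an output in $E_{j+1}$ that is determined by the first $j+1$ pairs of basis vectors.

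We choose the bases while the method runs. Suppose $j$ pairs have been fixed. When an input arrives, choose pair $j+1$ so that $E_{j+1}$ contains it, choose pair $j+2$ arbitrarily, and answer. After $n$ solves, choose four more pairs so that $E_m$ contains the four output vectors. Any completion of the bases is consistent with all the answers. Every $v\in E_m$ vanishes in the last $2m$ coordinates of the basis $(e_i)$, so

$$
\|v-x^\star\|\ge2^{-1/2}\beta^{4(n+2)}\|x^\star\|. \tag{17}
$$

For claim 1, take $h=1/(4(n+2))$. The right-hand side of (17) is then at least $\|x^\star\|/6$. By (15) and (16), Instances I and II give, respectively,

$$
\|r\|\ge\frac{\|x^\star\|}{48(n+2)},\qquad\theta\|s\|\ge\frac{\theta\|x^\star\|}{384(n+2)^2}.
$$

Each left-hand side is at most $\operatorname{res}_\rho(\omega)$, and we use the instance with the larger bound.

For claim 2, use Instance I with $h=2/\kappa$ if $\theta\le\kappa$, and Instance II with $h=3/\sqrt{\theta\kappa}$ otherwise. In both cases $h\le\frac12$, the bound (5) holds with constant $\kappa$, and $h\le6/K(\rho,\kappa)$. Since $\beta\ge e^{-2h}$, the claim follows from (17).

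Instance I alone proves the statement for arbitrary scalar penalties. ∎

**Remark 2.** Changing the *shape* of the penalty can be worth a multiplicative factor. Let $R'$ equal $1$ on $U$ and $\chi\ge1$ on $U^\perp$, and take Instance I with $2/h=\kappa\sqrt\chi\ge4$. Let $\Pi$ be the projection onto $U$. Applying (15) to the certificate $(u,\mu,\Pi u,(I-\Pi)\mu)$ gives

$$
\|\sigma-x^\star\|\le\|\Pi r\|+\kappa\sqrt\chi\,\|(I-\Pi)r\|,\qquad\|\lambda\|\le\|(I-\Pi)s\|+\kappa\sqrt\chi\,\|\Pi s\|.
$$

In the norm $(\|\sigma\|_{R'}^2+\|\lambda\|_{R'^{-1}}^2)^{1/2}$, the error-bound constant is therefore at most $1+\kappa$. Yet by (17), deterministic methods restricted to scalar penalties need order $\kappa\sqrt\chi$ solves per halving on these instances.

## V. Conclusion

For convex problems with a saddle point and solvable subproblems, one factorization gives the optimal $O(1/N)$ residual rate of every scalar multiple of its penalty within a factor $N$. Under a local error bound and uniqueness of the solution, the asymptotic cost per halving is at most of the order of the best penalty's modulus plus the square root of the factorized penalty's modulus. Neither term can be removed from a dimension-free guarantee for deterministic black-box methods.

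These results concern iteration complexity. The constants are large, and we have not tested the method numerically. The lower bounds do not cover methods that read the problem matrices directly. Since the target penalty can now be changed as cheaply as the relaxation, a natural next step is to learn it with the pipeline of [1].
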